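\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{Recurrent neural networks that\\ forget by oversleeping and remember by learning more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory is expected to work up to a critical load and to fail beyond it. Here we show that a Hopfield network that learns from noisy examples and then sleeps for a long time behaves differently: as the number $\alpha$ of archetypes per neuron grows, the energy barriers around the archetypes disappear and then come back. We study the Learning and Dreaming model of Aquaro et al.\ with its original binary dataset, at small dataset entropy $\rho$, without any replica assumption. We prove that extensive barriers exist up to the sharp threshold $\alpha=1-(2+o(1))\rho\log(1/\rho)$. Past it, one can go from an archetype to an uncorrelated state by single spin flips without crossing any extensive barrier, and close to $\alpha=1$ all the archetypes lie in one valley. At $\alpha=1+\rho^{1+o(1)}$ the barriers reappear. With $M$ examples per archetype, this gap in the phase diagram opens at the sleeping time $M^{2+o(1)}$. As a consequence, the dataset size required by a fully rested network diverges on both sides of $\alpha=1$, and we find its exact asymptotics on the left, while after a moderate sleep it stays bounded.
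\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Since the work of Hopfield \cite{Hop} and of Amit, Gutfreund and Sompolinsky \cite{AGS}, the performance of an associative memory has been summarized by one number, its critical load. This presumes that the loads at which the network works form an interval, so that storing further patterns can never rescue those already lost. In supervised learning the analogous presumption is known to fail: the error of least-squares regression peaks when the number of samples equals the number of parameters and then falls again \cite{Opper,Hastie}. It is natural to ask whether the energy landscape of a memory can be non-monotone in a similar way.

The question addressed in this paper arises from the ``Learning and Dreaming'' (LaD) model of Aquaro, Alemanno, Kanter, Durante, Agliari and Barra \cite{LaD} (see also \cite{Small}), which has two ingredients.\\
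The first is a sleeping time $t$ that drives Hebb's rule towards the projection rule of \cite{PGD,KS}, see \cite{DYD,FAB}. For noiseless patterns the replica symmetric capacity grows with $t$ up to about $1.07$ \cite{DYD}. The excess over one has been ascribed to the approximation \cite{FAB}, but it is supported by the recent random duality estimates and simulations of Stojnic \cite{Sto}.\\
The second is that the network never sees the patterns, called archetypes, but only $M$ noisy examples of each \cite{Concept}. The missing information is measured by the dataset entropy $\rho\propto1/M$.\\
The replica symmetric phase diagrams of \cite{LaD}, drawn for loads $\alpha\le1$, show a retrieval region that widens with $t$ and a capacity that falls below one when $\rho>0$. We ask: \emph{at which load does a rested network lose the archetypes it has inferred, and is the loss final?}

We measure memory by Newman's criterion \cite{Newman}, namely by the presence of an extensive energy barrier around each archetype. For Hebb's rule this criterion underlies the classical lower bounds on the capacity \cite{Newman,Louk,Tal98}. For the LaD model we prove bounds in both directions. The barriers are lost at $1-\alpha=(2+o(1))\rho\log(1/\rho)$, and the loss is not final: they return when a few more archetypes are added to the dataset. Both ingredients of the model are needed for this gap, since its width vanishes with $\rho$ and it is absent at moderate $t$. A harmful effect of long sleep has been reported for unlabelled data, where the network ends up storing the single examples \cite{Reg} (see also \cite{Ben}). That mechanism is excluded here, because the couplings depend on the class means only. To our knowledge, neither the gap nor its sharp edge has been described before.

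The main difficulty is to prove the absence of barriers, which requires building low-energy paths of length proportional to the network size. For $\alpha<1$ the problem resembles the symmetric binary perceptron at small margin, where a logarithmic scale of the same form governs overlap gaps and atypical solutions \cite{GKPX,BEKZ}. Our path is built in stages, in the spirit of the majority algorithms of \cite{KR,ALS}, and it is related to the memoryless chains of solutions studied with physics methods in \cite{Barbier}. The new element is a selection rule that keeps working up to the exact threshold.

The paper consists of a main text with the results and of appendices with the proofs. Sec.~\ref{sec:defs} contains the definitions, Sec.~\ref{sec:main} the phase diagram, Sec.~\ref{sec:data} its consequences for the dataset size, and Sec.~\ref{sec:concl} a discussion. Appendix \ref{app:tools} collects preliminary estimates, Appendices \ref{app:left} and \ref{app:right} construct the barriers, and Appendices \ref{app:merge}--\ref{app:univ} construct the paths.

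\section{The Learning and Dreaming (LaD) model near saturation}

We proceed in three steps. First we rewrite the cost function as a squared norm (Lemma \ref{lem:norm}). Then we define the regimes of the landscape (Definition \ref{def:regimes}). Finally we locate them in the space of the control parameters (Theorems \ref{thm:load} and \ref{thm:time}).

\subsection{The saturated LaD network: definitions and generalities}\label{sec:defs}

\subsubsection{The saturated LaD network: cost function and control parameters}

There are $N$ neurons $\sigma_i=\pm1$ and $K=\lfloor\alpha N\rfloor$ archetypes $\xi^\mu$ with uniform entries $\pm1$. We allow $\alpha>1$. The examples have entries $\xi_i^\mu\chi_i^{\mu,l}$, $l=1,\dots,M$, where $\chi_i^{\mu,l}=\pm1$ has mean $r\in(0,1)$. All the variables $\xi^\mu_i$ and $\chi_i^{\mu,l}$ are independent. We set
\begin{equation}
\rho:=\frac{1-r^2}{Mr^2},\qquad L:=\log\frac1\rho,\qquad \Gamma:=r^2(1+\rho),\qquad
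\bar\chi^\mu_i:=\frac1M\sum_{l=1}^M\chi_i^{\mu,l},\qquad x_i^\mu:=\frac{\xi_i^\mu\bar\chi_i^\mu}{\sqrt\Gamma}.
\end{equation}
The normalized class means $x_i^\mu$ are i.i.d., symmetric, of unit variance and bounded by $1/r$. Let $Y$ be the $N\times K$ matrix with entries $x_i^\mu/\sqrt N$.

\begin{defn}[\cite{LaD}]
The cost function of the LaD model at sleeping time $t\in(0,\infty)$ is
\begin{equation}
\cH(\sigma):=-\frac12\,\sigma^TY\,\frac{1+t}{1+t\,\mathcal C}\,Y^T\sigma,\qquad \mathcal C:=Y^TY .
\end{equation}
\end{defn}

Near $\alpha=1$ it is convenient to trade $(\alpha,t)$ for two other parameters.

\begin{defn}
Let $\lambda:=1/t$. We denote by $a\in(0,1)$ and $b>0$ the unique solution of
\begin{equation}\label{eq:ab}
ab=\lambda,\qquad (1-a)(1+b)=\alpha ,
\end{equation}
and we put $Q:=b\,(\lambda+YY^T)^{-1}$, so that $0\le Q\le1/a$.
\end{defn}

From \eqref{eq:ab} we get $a-b=1-\alpha-\lambda$ and $\min(a,b)\le\sqrt\lambda$, and therefore
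\begin{equation}\label{eq:abbounds}
1-\alpha\le a\le(1-\alpha)_++\sqrt\lambda,\qquad \alpha-1\le b\le(\alpha-1)_++\lambda+\sqrt\lambda .
\end{equation}
After a long sleep, $a$ thus measures the distance from saturation from below and $b$ from above.

We write $|v|$ for the Euclidean norm. For a matrix $A\ge0$ we put $\langle u,v\rangle_A:=u^TAv/N$ and $\|v\|_A^2:=\langle v,v\rangle_A$.

\begin{lemma}\label{lem:norm}
For every configuration $\sigma$ and every $v\in\mathbb R^N$,
\begin{equation}\label{eq:norm}
\cH(\sigma)=-\frac{(1+\lambda)N}{2}\big(1-a\|\sigma\|_Q^2\big),\qquad
\|v\|_Q^2=\frac bN\min_{c\in\mathbb R^K}\big\{t|v-Yc|^2+|c|^2\big\}.
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from $Y(\lambda+\mathcal C)^{-1}Y^T=1-\lambda(\lambda+YY^T)^{-1}$. In the second, the minimum is attained at $c=Y^T(\lambda+YY^T)^{-1}v$.
\end{proof}

\subsubsection{The saturated LaD network: confined, deconfined and merged archetypes}

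The limit $N\to\infty$ is always taken first, at fixed $\alpha,t,r,M$. The symbol $o(1)$ and the abbreviation w.h.p.\ (with probability tending to one) refer to this limit. A \emph{path} is a sequence of configurations obtained by flipping one spin at a time.

\begin{defn}\label{def:regimes}
We say that the archetypes are
\begin{itemize}
\item \emph{confined}, at radius $\delta\in(0,1/2)$, if there is $c>0$ such that w.h.p.\ $\cH(\sigma)\ge\cH(\xi^\mu)+cN$ for all $\mu$ and all $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\mu$;
\item \emph{deconfined} if, for every $\tau>0$, w.h.p.\ there is a path from $\xi^1$ to a configuration with $\sigma\cdot\xi^1\le0$ along which $\cH\le\cH(\xi^1)+\tau N$;
\item \emph{merged} if, for every $\tau>0$, w.h.p.\ any two of the $2K$ configurations $\pm\xi^\mu$ are joined by a path along which $\cH\le\min_\mu\cH(\xi^\mu)+\tau N$.
\end{itemize}
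\end{defn}

\begin{rem}\label{rem:meaning}
Confinement is Newman's criterion. It implies that a sequential dynamics that never increases $\cH$, started within a small enough linear distance of an archetype, keeps a Mattis magnetization above $1-2\delta$ forever. Merged archetypes are deconfined, and deconfined archetypes are not confined at any radius. By symmetry, deconfinement holds for all but $o(K)$ archetypes at once. It means that the valley of the archetype is open at the energy of the archetype itself. It does not exclude deeper local minima nearby, so it is not the same as the absence of a retrieval solution of the self-consistent equations of \cite{LaD}.
\end{rem}

\subsection{The saturated LaD network: re-entrant scenario}\label{sec:main}

\subsubsection{The saturated LaD network: phase diagram in the thermodynamic limit}

There are absolute constants $C_0,t_0>0$ and $\alpha_0>1$ for which the next two theorems hold.

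\begin{thm}\label{thm:load}
Let $r,\eta\in(0,1)$, let $M$ be large enough in terms of $r$ and $\eta$, and let $t\ge\rho^{-5}$. The archetypes are
\begin{itemize}
\item[(i)] confined if $\ 0<\alpha\le1-(2+\eta)\rho L$;
\item[(ii)] deconfined if $\ 1-(2-\eta)\rho L\le\alpha\le1+\rho L^{-4}$;
\item[(iii)] confined again if $\ 1+C_0\rho\le\alpha\le\alpha_0$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:time}
Let $r\in(0,1)$ and let $M$ be large enough in terms of $r$.
\begin{itemize}
\item[(i)] If $t_0\le t\le\rho^{-2}/(3C_0L)$, the archetypes are confined at every load $0<\alpha\le\alpha_0$.
\item[(ii)] If $t\ge\rho^{-2}L^8$ and $|\alpha-1|\le\rho L^{-4}$, the archetypes are merged.
\end{itemize}
\end{thm}

Both theorems follow from four propositions, each describing one mechanism. In Propositions \ref{prop:left}, \ref{prop:merge} and \ref{prop:path}, $r,\eta\in(0,1)$ are fixed and $M$ is large enough in terms of them.

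\begin{prop}\label{prop:left}
If $a\ge(2+\eta)\rho L$ and $b\le\rho\sqrt L$, the archetypes are confined at radius $\rho/L^2$.
\end{prop}
\begin{proof}
The cost of flipping a sparse set is compared with the largest local fields in Appendix \ref{app:left}.
\end{proof}

\begin{prop}\label{prop:right}
There are absolute constants $\delta_0\in(0,1/2)$ and $C_1$ such that, if $\delta\le\delta_0$ and $C_1\rho\log(1/\delta)\le b\le\delta$, the archetypes are confined at radius $\delta$.
\end{prop}
\begin{proof}
The barrier is obtained from a Schur complement bound in Appendix \ref{app:right}.
\end{proof}

\begin{prop}\label{prop:merge}
If $a+b\le4\rho L^{-4}$, the archetypes are merged.
\end{prop}
\begin{proof}
Straight segments in the cube are approximated by paths in Appendix \ref{app:merge}.
\end{proof}

\begin{prop}\label{prop:path}
If $t\ge\rho^{-5}$ and $\rho L^{-4}\le1-\alpha\le(2-\eta)\rho L$, the archetypes are deconfined.
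\end{prop}
\begin{proof}
The path is built for Gaussian background patterns in Appendix \ref{app:gauss} and transferred to the binary dataset in Appendix \ref{app:univ}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:load} and \ref{thm:time}]
Put $C_0:=C_1\log(1/\delta_0)$, $\alpha_0:=1+\delta_0/2$ and $t_0:=16/\delta_0^2$. For $t\ge t_0$ and $\alpha\le\alpha_0$, \eqref{eq:abbounds} gives $b\le\delta_0$. Proposition \ref{prop:right} then yields confinement whenever $b\ge C_0\rho$. Since $b\ge\alpha-1$, this proves Theorem \ref{thm:load}(iii).

It also proves Theorem \ref{thm:time}(i) unless $b<C_0\rho$. In that case $a=1/(tb)\ge3\rho L$ and Proposition \ref{prop:left} applies. The same proposition gives Theorem \ref{thm:load}(i), where $a\ge1-\alpha$ and $b\le2\rho^{5/2}$.

In Theorem \ref{thm:time}(ii) we have $a+b\le|1-\alpha|+3\sqrt\lambda\le4\rho L^{-4}$, so Proposition \ref{prop:merge} applies. Together with Proposition \ref{prop:path}, this covers the interval of Theorem \ref{thm:load}(ii).
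\end{proof}

\subsubsection{The saturated LaD network: the nature of the two edges}

The following picture is only a guide to the proofs. The diagonal of $Q$ is close to one, so flipping spin $i$ of an archetype $\xi$ changes the cost in proportion to $1-\xi_i(Q\xi)_i$. After a long sleep, the noise of the dataset gives the field $(Q\xi)_i$ a variance close to $\rho/|1-\alpha|$. This is the interpolation peak of regression, and it is symmetric about $\alpha=1$. The gap, however, is wider on the left by at least a factor of order $L$.

For $\alpha<1$ the cost is essentially the squared distance from the span of the class means. A fraction $\exp[-(1-\alpha)/2\rho]$ of the spins is unstable, and about $\rho N$ flips suffice to renew the fields. If there are fewer unstable spins than this, they run out and a barrier forms. If there are more, the flips keep producing new unstable spins. The two numbers match at $1-\alpha=2\rho L$.

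For $\alpha>1$ every configuration lies in the span, and the cost is the size $|c|^2$ of its expansion over the class means. When $\alpha-1$ is a large multiple of $\rho$, an archetype has an expansion dominated by a single coefficient, while a configuration at a fixed small distance from it has none of comparable size. This barrier does not depend on the tail of the fields, and no logarithm appears. In the normalization of $\cH$, the height that we prove for it is of order $N/t$, so it matters only at correspondingly low temperature.

\subsection{The saturated LaD network: dataset requirements}\label{sec:data}

Fix $r$. Let $M_c(\alpha)$ be the least integer such that, for every $M\ge M_c(\alpha)$, the archetypes are confined for all sufficiently large $t$. This is the dataset size required by a fully rested network.

\begin{cor}
We have $M_c(1)=\infty$ and
\begin{equation}
M_c(\alpha)\sim\frac{1-r^2}{r^2}\,\frac{2}{1-\alpha}\log\frac1{1-\alpha}\qquad\text{as }\alpha\uparrow1 .
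\end{equation}
For $\alpha>1$ close enough to one,
\begin{equation}
\frac{1-r^2}{r^2}\,\frac{1}{(\alpha-1)\log^4\frac1{\alpha-1}}\le M_c(\alpha)\le\frac{1-r^2}{r^2}\,\frac{C_0}{\alpha-1}+1 .
\end{equation}
At $t=t_0$, instead, a number of examples depending only on $r$ gives confinement at all loads $\alpha\le\alpha_0$.
\end{cor}
\begin{proof}
Insert $M=(1-r^2)/(r^2\rho)$ in Theorem \ref{thm:load}. On the left, the small solution of $(2\pm\eta)\rho L=\epsilon$ satisfies $1/\rho\sim(2\pm\eta)\epsilon^{-1}\log(1/\epsilon)$ as $\epsilon\to0$, and $\eta$ is arbitrary. On the right, part (iii) gives the upper bound. The lower bound follows from part (ii), because $\rho\ge\epsilon\log^4(1/\epsilon)$ implies $\epsilon\le\rho L^{-4}$. The last statement is Theorem \ref{thm:time}(i).
\end{proof}

Near saturation, waking the network at time $t_0$ therefore saves a fraction of the dataset that tends to $100\%$, compared with letting it sleep indefinitely.

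\section{Conclusions}\label{sec:concl}

We studied the barriers of a network that learns from examples and sleeps, at loads close to one archetype per neuron. We draw the following conclusions.
\begin{itemize}
\item On the model: the memory of the rested network is not described by one critical load. The loads at which the archetypes are confined do not form an interval, and learning new, unrelated archetypes can restore the barriers around the old ones.
\item On the model: there is such a thing as too much sleep, even with labelled data. The gap is absent from $t_0$ up to times of order $M^2/\log M$, and it is present beyond times of order $M^2\log^8M$.
\item On the method: barriers and paths can be matched to leading order without computing a free energy. The Gaussian replacement of the background patterns is proved in the one place where it is used.
\item On what is left open: the right edge of the gap and its opening time are located only up to powers of $L$, and the condition $t\ge\rho^{-5}$ is not optimized. Our paths show that no extensive barrier exists, but we have not shown that a thermal dynamics finds them.
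\end{itemize}

\appendix

\section{Preliminary estimates}\label{app:tools}

We write $o_M(1)$ for a quantity whose absolute value is bounded by a deterministic function of $M,r,\eta$ that vanishes as $M\to\infty$. In particular the bound is uniform in the admissible $\alpha,t$. For a set $S$ of sites, $v_S$ is the vector equal to $v$ on $S$ and to zero elsewhere. Flipping $S$ has the effect
\begin{equation}\label{eq:flip}
\|\xi-2\xi_S\|_Q^2-\|\xi\|_Q^2=4\big(\|\xi_S\|_Q^2-\langle\xi_S,\xi\rangle_Q\big).
\end{equation}
Let $\mathcal D_\delta$ be the set of vectors in $\{0,\pm1\}^N$ with $\lfloor\delta N\rfloor$ nonzero entries. For $\delta\le1/6$ and large $N$ it has at most $\exp[2\delta\log(1/\delta)N]$ elements.

We use the following known results.
\begin{itemize}
\item[(T1)] \emph{Hanson--Wright inequality} \cite{RV}. If $z$ has independent centered entries with $\E e^{yz_i}\le e^{y^2/2}$ for all $y$, then $|z^TAz-\E z^TAz|\le C(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$, where $C$ is absolute.
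\item[(T2)] \emph{Convex concentration} \cite{Tal95}. A convex $1$-Lipschitz function of independent variables bounded by $B$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/B^2}$.
\item[(T3)] \emph{Marchenko--Pastur and Bai--Yin laws} \cite{MP,BY}. Let $\sqrt NY$ be $N\times K$ with i.i.d.\ centered entries of unit variance and finite fourth moment, and let $K/N\to\alpha$. Then $N^{-1}\tr(\lambda+YY^T)^{-1}\to1/b$ in probability. For $\alpha\ne1$, the $\min(N,K)$ singular values of $Y$ lie w.h.p.\ in $[\,|1-\sqrt\alpha|-o(1),\,1+\sqrt\alpha+o(1)]$.
\item[(T4)] \emph{Gaussian H\"older inequality} \cite{CDP}. If $(g_k)$ is a centered Gaussian vector with unit variances and covariance matrix at most $\Lambda$ times the identity, then $\E\prod_kf_k(g_k)\le\prod_k(\E f_k(g_k)^\Lambda)^{1/\Lambda}$ for all measurable $f_k\ge0$.
\end{itemize}

Define
\begin{equation}
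s:=\frac1{(1+b)\sqrt{1+\rho}},\qquad w^\mu:=\xi^\mu-sx^\mu,\qquad e_*:=1-\frac1{(1+b)(1+\rho)}\le\rho+b .
\end{equation}
Inside expectations, $\xi,x,w,\bar\chi$ denote single entries. Since $\E\xi x=(1+\rho)^{-1/2}$, we have $bs^2+\E w^2=e_*$.

\begin{lemma}\label{lem:mgf}
We have $\E e^{yx}\le e^{y^2/2}$ for all $y$. If $b\le\rho\sqrt L$, then $\E w^2=(1+o_M(1))\rho$, $\E w^4\le C(r)\rho^2$, and $\E e^{yw}\le\exp[(1+o_M(1))\rho y^2/2]$ for $|y|\le4L$.
\end{lemma}
\begin{proof}
Using $\binom M{2k}\le\binom M2^k/k!$,
\[
\E e^{yM\xi\bar\chi}=\cosh^My\sum_k\binom M{2k}(r\tanh y)^{2k}\le\exp\Big[\frac{My^2}2+\binom M2r^2y^2\Big]=e^{M^2\Gamma y^2/2}.
\]
Next, $w=\xi\,[e_*-(s/\sqrt\Gamma)(\bar\chi-r)]$, with $e_*^2=o_M(1)\rho$ and $s/\sqrt\Gamma=(1+o_M(1))/r$. The claims on $w$ follow from $\E(\bar\chi-r)^2=r^2\rho$, from $\E(\bar\chi-r)^4\le C/M^2$, and from the Taylor expansion $\log\E e^{y(\bar\chi-r)}=(1+O(|y|/M))r^2\rho y^2/2$, whose implied constant depends on $r$.
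\end{proof}

Let $Q_\mu\ge Q$ be the matrix $Q$ computed without column $\mu$ of $Y$. Minimizing in \eqref{eq:norm} over $c_\mu=\sqrt Ns'$ last gives
\begin{equation}\label{eq:cavity}
\|v\|_Q^2=\min_{s'\in\mathbb R}\big\{bs'^2+\|v-s'x^\mu\|^2_{Q_\mu}\big\}.
\end{equation}
The minimizer $\hat s(v)$ satisfies $Qv=Q_\mu(v-\hat s(v)x^\mu)$ and $\langle v,x^\mu\rangle_Q=b\,\hat s(v)$.

Let $Y_S$ and $Y_{S^c}$ consist of the rows of $Y$ inside and outside $S$. The Schur complement formula for the principal submatrix $Q_{SS}$ reads
\begin{equation}\label{eq:schur}
b\,(Q_{SS})^{-1}=\lambda+Y_SB_SY_S^T,\qquad B_S:=\lambda(\lambda+Y_{S^c}^TY_{S^c})^{-1}.
\end{equation}
Here $0\le B_S\le1$, and $B_S$ is independent of $Y_S$. The difference $B_S-B_\emptyset$ has rank at most $|S|$, and $\tr B_\emptyset=K-N+a\tr Q$. By (T3) and \eqref{eq:ab},
\begin{equation}\label{eq:trB}
|\tr B_S-\tr B_\emptyset|\le|S|,\qquad \tr B_\emptyset=(b-\lambda+o(1))N\quad\text{w.h.p.}
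\end{equation}

\begin{lemma}\label{lem:diag}
W.h.p., uniformly in $i$ and $\mu$, both $Q_{ii}$ and $(Q_\mu)_{ii}$ equal $1+o(1)$, and for fixed $y,y'$
\[
\|y\xi^\mu+y'x^\mu\|_{Q_\mu}^2=\E(y\xi+y'x)^2+o(1),\qquad \|\xi^\mu\|_Q^2=e_*+o(1),\qquad |Q\xi^\mu-Q_\mu w^\mu|=o(\sqrt N).
\]
\end{lemma}
\begin{proof}
For the diagonal, apply (T1) and \eqref{eq:trB} to \eqref{eq:schur} with $S=\{i\}$, and take a union bound. Deleting a column changes the traces by $O(1)$, so the same argument covers $Q_\mu$. The first displayed formula is (T1) applied conditionally on $Q_\mu$. It shows that, for $v=\xi^\mu$, the coefficients of the quadratic polynomial in \eqref{eq:cavity} converge to those of $bs'^2+\E(\xi-s'x)^2$. This polynomial has minimum $e_*$ at $s'=s$, which gives the other two formulas.
\end{proof}

The next lemma describes a set of spins flipped in random order.

\begin{lemma}\label{lem:order}
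Let $A\ge0$ have $\|A\|=O(1)$ and diagonal entries $1+o(1)$ uniformly. Let $|v|=O(\sqrt N)$, let $\xi$ be a sign vector and $S$ a set of sites. There are sets $S(q)$, $q\in[0,1]$, growing from $\emptyset$ to $S$ one site at a time, such that uniformly in $q$
\[
\|v-2\xi_{S(q)}\|_A^2=\|v-2q\xi_S\|_A^2+4q(1-q)\frac{|S|}N+o(1).
\]
\end{lemma}
\begin{proof}
Let each site of $S$ enter at an independent uniform time. The right side is then the expectation of the left side. The norm $\|v-2\xi_{S(q)}\|_A$ is a bounded, convex and $O(N^{-1/2})$-Lipschitz function of the indicators of $S(q)$, so by (T2) it concentrates at each point of a finite grid. Between grid points $q<q'$, w.h.p.\ at most $(q'-q+o(1))N$ sites enter, which changes the norm by $O(\sqrt{q'-q})+o(1)$. Now refine the grid.
\end{proof}

\section{Barriers below saturation}\label{app:left}

We prove Proposition \ref{prop:left}. Put $\delta:=\rho/L^2$, $\epsilon:=1-\alpha$ and $n:=N-K$. The hypotheses give $\epsilon\ge a-b=(1-o_M(1))a\ge\rho L$. Hence $|\mathcal D_\delta|\le e^{3\rho N/L}\le e^{3n/L^2}$.

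\textbf{Step 1: the cost of a sparse set.} Let $P_k$ be the projection on the orthogonal complement of $x^1,\dots,x^k$. By (T1), w.h.p.\ $|P_kx^{k+1}|^2\ge(1-o(1))(N-k)$ for all $0\le k<K$. For $v\in\mathcal D_\delta$ let $\zeta_k:=x^{k+1}\cdot P_kv/|P_kv|$, or $\zeta_k:=0$ if $P_kv=0$. Then
\begin{equation}\label{eq:product}
|P_Kv|^2=|v|^2\prod_{k<K}(1-y_k),\qquad y_k:=\zeta_k^2/|P_kx^{k+1}|^2 .
\end{equation}
By Lemma \ref{lem:mgf}, conditionally on $x^1,\dots,x^k$ we have $\E e^{y\zeta_k}\le e^{y^2/2}$. Therefore $\E e^{\theta\zeta_k^2}\le(1-2\theta)^{-1/2}\le e^{\theta+2\theta^2}$ for $0\le\theta\le1/4$. Use this with $\theta=3n/[2L(N-k)]$, and note that $\sum_k(N-k)^{-1}\le\log(N/n)$ and $\sum_k(N-k)^{-2}\le1/n$. Markov's inequality gives
\[
\Pb\Big(\sum_k\frac{\zeta_k^2}{N-k}>\log\frac Nn+\frac6L\Big)\le e^{-9n/2L^2},\qquad
\Pb\Big(\max_k\zeta_k^2>\frac{8n}{L^2}\Big)\le2Ne^{-4n/L^2}.
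\]
W.h.p.\ neither event occurs for any $v\in\mathcal D_\delta$. Then $y_k\le9/L^2$ for all $k$ and, since $\log(1/\epsilon)\le L$,
\[
-\sum_k\log(1-y_k)\le\Big(1+\frac9{L^2}\Big)\sum_ky_k\le\log\frac1\epsilon+\frac{16}L .
\]
As $Q\ge P_K/a$, \eqref{eq:product} yields
\begin{equation}\label{eq:rip}
\|v\|_Q^2\ge(1-o_M(1))\,\delta\qquad\text{for all }v\in\mathcal D_\delta .
\end{equation}

\textbf{Step 2: the largest fields.} Let $u:=Q_\mu w^\mu$, and condition on a matrix $Q_\mu$ with diagonal $1+o(1)$. Its entries are at most $2$ in absolute value, and $\sum_j(Q_\mu)_{ij}^2\le(Q_\mu)_{ii}/a$. Lemma \ref{lem:mgf} gives
\[
\E e^{\pm2Lu_i}\le\exp\big[(1+o_M(1))\,2\rho L^2/a\big]\le e^{(1-\eta/4)L}.
\]
With $z:=1-\eta/16$ it follows that $\E(|u_i|-z)_+\le(2L)^{-1}\E e^{2L(|u_i|-z)}\le\rho^{1+\eta/8}$.

The function $N^{-1}\sum_i(|u_i|-z)_+$ is convex in $w^\mu$, with Lipschitz constant at most $1/(a\sqrt N)$. By (T2) and a union bound, w.h.p.\ it is at most $2\rho^{1+\eta/8}=o_M(1)\delta$ for every $\mu$. By Lemma \ref{lem:diag}, for all $\mu$ and all $|S|=\lfloor\delta N\rfloor$,
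\[
\langle\xi^\mu_S,\xi^\mu\rangle_Q\le\frac1N\sum_{i\in S}|u_i|+o(1)\le\Big(1-\frac\eta{16}+o_M(1)\Big)\delta .
\]
Together with \eqref{eq:rip}, this shows that \eqref{eq:flip} is at least $\eta\delta/8$. Lemma \ref{lem:norm} concludes the proof.\qed

\section{Barriers above saturation}\label{app:right}

We prove Proposition \ref{prop:right}. Put $\ell:=\log(1/\delta)$. All constants here are absolute, and $\delta_0$ is taken small enough in terms of them. Since $b\le\delta$, we have $\lambda\le\delta$ and $\alpha\le1+\delta$. We apply (T1) with $u=3\delta\ell N$, which permits a union bound over $\mathcal D_\delta$ and over $\mu$.

\textbf{Step 1: the cost of a sparse set.} Let $v\in\mathcal D_\delta$ have support $S$, and regard it as a vector of $\mathbb R^S$. The vector $z:=\sqrt N\,Y_S^Tv/|v|$ has unit variances, satisfies the hypothesis of (T1), and is independent of $B_S$. By \eqref{eq:trB}, w.h.p.\ $\|B_S\|_F^2\le\tr B_S\le3\delta N$ for all $S$. Hence, by \eqref{eq:schur}, w.h.p.\ for all $v$
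\[
\frac{b\,v^T(Q_{SS})^{-1}v}{|v|^2}=\lambda+\frac{z^TB_Sz}N\le C\delta\ell .
\]
The Cauchy--Schwarz inequality $|v|^4\le(v^TQ_{SS}v)(v^T(Q_{SS})^{-1}v)$ then gives
\begin{equation}\label{eq:rightcost}
\|v\|_Q^2\ge\frac b{C_2\ell}\qquad\text{for all }v\in\mathcal D_\delta .
\end{equation}

\textbf{Step 2: sparse sets are almost orthogonal to the class means.} Let $\hat s=\hat s(v)$ be the minimizer in \eqref{eq:cavity}, and let $Y'$ be $Y$ without the rows in $S$ and without column $\mu$. In \eqref{eq:norm} keep only the residuals outside $S$, where $v$ vanishes. Restricting $x^\mu$ to these sites and using $\lambda\le\sqrt\delta$, we get
\[
\|v\|_Q^2\ge\frac bN\min_c\big\{t|\hat sx^\mu+Y'c|^2+|c|^2\big\}\ge\frac{b\hat s^2}N\,(x^\mu)^TA\,x^\mu,\qquad A:=(\sqrt\delta+Y'Y'^T)^{-1}.
\]
By \eqref{eq:abbounds}, the value of $b$ corresponding to $\lambda=\sqrt\delta$ is at most $2\delta^{1/4}$. Eigenvalue interlacing and (T3) give
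\[
\tr A\ge\tr(\sqrt\delta+YY^T)^{-1}-\frac{|S|}{\sqrt\delta}\ge\Big(\frac12\delta^{-1/4}-\sqrt\delta-o(1)\Big)N .
\]
Moreover $A$ is independent of $x^\mu$ and $\|A\|\le\delta^{-1/2}$. By (T1), w.h.p.\ $(x^\mu)^TAx^\mu\ge\tr A-C\sqrt\ell N\ge\delta^{-1/4}N/4$ for all $S$ and $\mu$. Consequently
\[
|\langle v,x^\mu\rangle_Q|=b|\hat s|\le2\sqrt b\,\delta^{1/8}\|v\|_Q .
\]

\textbf{Step 3: conclusion.} Let $\gamma:=(1+\rho)^{-1/2}$. Since $Q\le Q_\mu$, Lemma \ref{lem:diag} gives $\|\xi^\mu-\gamma x^\mu\|_Q^2\le\rho/(1+\rho)+o(1)\le\rho$. Therefore
\[
\langle v,\xi^\mu\rangle_Q\le\big(2\sqrt b\,\delta^{1/8}+\sqrt\rho\big)\|v\|_Q\le\tfrac12\|v\|_Q^2 .
\]
The last step uses \eqref{eq:rightcost}, with $C_1:=16C_2$ and $\delta_0$ small. Taking $v=\xi_S^\mu$, we see that \eqref{eq:flip} is at least $2b/(C_2\ell)$.\qed

\section{A single valley at saturation}\label{app:merge}

We prove Proposition \ref{prop:merge}. Put $\kappa:=a+b$. The first lemma combines iterated rounding in the manner of Beck and Fiala \cite{BF} with the classical passage from balanced signs to good orderings, see e.g.\ \cite{Cho}.

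\begin{lemma}\label{lem:convex}
Let $\kappa\le1/100$. W.h.p.\ any two configurations $\sigma,\sigma'$ are joined by a path along which
\[
\|\cdot\|_Q\le\max(\|\sigma\|_Q,\|\sigma'\|_Q)+C\sqrt{\kappa\log^3(1/\kappa)},
\]
where $C$ is absolute.
\end{lemma}
\begin{proof}
Write $d\circ\sigma$ for the entrywise product, and put $\phi(k):=\min(10,400\kappa N/k)$.

\textbf{Step 1: cheap directions.} We claim that w.h.p., for every $\sigma$ and every set of $k\ge2$ sites, there is a unit vector $d$ supported on that set with
\begin{equation}\label{eq:cheap}
\textstyle\sum_id_i=0,\qquad(d\circ\sigma)^TQ(d\circ\sigma)\le\phi(k).
\end{equation}
For $k\le40\kappa N$, average over an orthonormal basis of the $(k-1)$-dimensional space of vectors with zero sum. Since $Q_{ii}\le2$, the average is at most $2k/(k-1)\le4$.

For larger $k$, choose $\nu=2^j\kappa$ with $k/40<\nu N\le k/20$. Only finitely many values of $\nu$ occur. By \eqref{eq:abbounds}, the value of $a$ corresponding to $\lambda=\nu^2$ is at most $\kappa+\nu\le2\nu$. By Lemma \ref{lem:diag}, the diagonal entries of $(\nu^2+YY^T)^{-1}$ are then at most $2/\nu+o(1)$.

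Let $\mathcal V$ be the span of the eigenvectors of $YY^T$ with eigenvalue at most $\nu^2$. Then $\dim\mathcal V\le2\nu^2\tr(\nu^2+YY^T)^{-1}\le5\nu N\le k/4$. On $\mathcal V^\perp$ the form $Q$ is dominated by $2b(\nu^2+YY^T)^{-1}$, whose diagonal is at most $5\kappa/\nu$. The vectors $d$ with zero sum and $d\circ\sigma\perp\mathcal V$ form a space of dimension at least $k/2$. Averaging over an orthonormal basis gives the bound $10\kappa/\nu\le\phi(k)$.

\textbf{Step 2: balanced signs.} We claim that every set $I$ of sites splits into two parts $I_\pm$, whose sizes differ by at most one, with
\begin{equation}\label{eq:split}
\|\sigma_{I_+}-\sigma_{I_-}\|_Q^2\le\frac1N\sum_{k\le|I|}\phi(k)\le C\min\Big(\frac{|I|}N,\ \kappa\log\frac1\kappa\Big).
\end{equation}
Run a martingale in $[-1,1]^I$ from the origin. While $k\ge2$ coordinates are fractional, take $d$ as in \eqref{eq:cheap} on these coordinates. Move along $d$ or $-d$ until a new coordinate reaches $\pm1$, with probabilities that make the step centered. If one fractional coordinate remains, it equals zero because the sum is zero, and we give it a random sign. The final signs define $I_\pm$.

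Let $m_k$ be the expected squared length of the step made with exactly $k$ fractional coordinates, counted as zero if there is no such step. Increments are orthogonal, so the expectation of $N\|\sigma_{I_+}-\sigma_{I_-}\|_Q^2$ is at most $\sum_k\phi(k)m_k$. Once at most $k$ coordinates are fractional, the remaining variance is at most $k$, so $m_1+\dots+m_k\le k$. Since $\phi$ is nonincreasing, summation by parts gives $\sum_k\phi(k)m_k\le\sum_{k\le|I|}\phi(k)$. Some outcome therefore satisfies \eqref{eq:split}.

\textbf{Step 3: ordering.} Split $\{i:\sigma_i\ne\sigma_i'\}$ recursively down to single sites, always listing $I_+$ before $I_-$. A set at depth $j$ with at least two sites has at most $2^{1-j}N$ of them. By \eqref{eq:split}, in the norm $\|\cdot\|_Q$ the point $\sigma_{I_+}$ is within
\[
D_j:=C\sqrt{\min(2^{-j},\kappa\log(1/\kappa))}
\]
of $\sigma_I/2$. Hence the broken line from $0$ to $\sigma_{I_+}$ to $\sigma_I$ stays within $D_j$ of the segment $[0,\sigma_I]$. By induction, flipping the sites in the listed order gives a path within $2\sum_jD_j\le C'\sqrt{\kappa\log^3(1/\kappa)}$ of the segment $[\sigma,\sigma']$. The lemma follows from the convexity of the norm.
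\end{proof}

\begin{lemma}\label{lem:descent}
Under the hypothesis of Proposition \ref{prop:merge} there is $c=c(r)>0$ with the following property. W.h.p.\ every $\xi^\mu$ is joined to a configuration with $\|\cdot\|_Q^2\le e_*-c\rho$ by a path along which $\|\cdot\|_Q^2\le e_*+o(1)$.
\end{lemma}
\begin{proof}
We first check that w.h.p.
\begin{equation}\label{eq:spec}
\|Q\|\le40/\kappa,\qquad \tr Q^2\ge N/\kappa .
\end{equation}
If $b\le4a$, then $\|Q\|\le1/a\le5/\kappa$. Otherwise $\alpha-1=b-a-ab\ge b/2$, so $\sqrt\alpha-1\ge b/5$, and (T3) gives $\|Q\|\le26/b\le40/\kappa$. Next, $N^{-1}\tr(\lambda+YY^T)^{-1}$ is convex in $\lambda$, so its derivative converges to that of $1/b$. As $\lambda=b-\alpha b/(1+b)$, this gives $N^{-1}\tr Q^2\to db/d\lambda=(1+b)/\kappa$.

Each column of $Q$ has squared length at most $\|Q\|Q_{ii}\le80/\kappa$. By \eqref{eq:spec}, the sum of the column lengths is at least $N/(9\sqrt\kappa)$. For $Q_\mu$ this sum changes by $O(\sqrt N)$, because $Q_\mu-Q$ has rank one and norm at most $1/a$.

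Condition on $Q_\mu$ and let $u:=Q_\mu w^\mu$. By H\"older's inequality, $\E|u_i|\ge(\E u_i^2)^{3/2}(\E u_i^4)^{-1/2}$. By Lemma \ref{lem:mgf}, this is at least $c(r)\sqrt\rho$ times the length of column $i$ of $Q_\mu$. Then (T2) and Lemma \ref{lem:diag} give, w.h.p.\ for all $\mu$,
\[
\langle\varsigma,\xi^\mu\rangle_Q=\frac1N\sum_i|(Q\xi^\mu)_i|\ge c_1\sqrt{\rho/\kappa},\qquad \varsigma:=\operatorname{sign}(Q\xi^\mu)\in\{\pm1\}^N ,
\]
with $c_1=c_1(r)>0$. Apply Lemma \ref{lem:order} to $S:=\{i:\varsigma_i=\xi_i^\mu\}$, for which $2\xi^\mu_S=\xi^\mu+\varsigma$. At time $q$ the squared norm is at most
\[
\|(1-q)\xi^\mu-q\varsigma\|_Q^2+4q+o(1)\le e_*-2c_1q(1-q)\sqrt{\rho/\kappa}+\frac{40q^2}\kappa+4q+o(1).
\]
Since $\rho/\kappa\ge L^4/4$ is large, for $q\le c_1\sqrt{\rho\kappa}/80$ this is at most $e_*-c_1q\sqrt{\rho/\kappa}+o(1)$. We stop at the largest such $q$.
\end{proof}

To prove Proposition \ref{prop:merge}, descend from each $\pm\xi^\mu$ by Lemma \ref{lem:descent} and join the endpoints by Lemma \ref{lem:convex}. We have $e_*\le2\rho$ and $\kappa\log^3(1/\kappa)=o_M(1)\rho$. Along the joining paths, therefore, $\|\cdot\|_Q\le\sqrt{e_*-c\rho}+o_M(1)\sqrt\rho\le\sqrt{e_*}$. By Lemma \ref{lem:diag}, all the archetypes have squared norm $e_*+o(1)$.\qed

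\section{The escape path for Gaussian background patterns}\label{app:gauss}

We begin the proof of Proposition \ref{prop:path}. Drop the superscript from $\xi^1,x^1,w^1$, put $\epsilon:=1-\alpha$, and let $Y'$ be $Y$ without its first column. Define
\[
\cE(\sigma):=\|\sigma-sx\|_{Q_1}^2 .
\]
By \eqref{eq:cavity}, $\|\sigma\|_Q^2\le bs^2+\cE(\sigma)$, while $\|\xi\|_Q^2=bs^2+\E w^2+o(1)$. It is thus enough to prove the following statement.
\begin{itemize}
\item[$(*)$] For every $\tau>0$, w.h.p.\ there is a path from $\xi$ to $\{\sigma\cdot\xi\le0\}$ along which $\cE\le\E w^2+\tau$.
\end{itemize}
In this appendix we prove $(*)$ when $\sqrt NY'$ has standard Gaussian entries, the law of $(\xi,x)$ being unchanged. The path flips each spin at most once. The statements of Lemma \ref{lem:diag} about $Q_1$ remain valid, with the same proof.

\textbf{Step 1: reduction to a Gaussian map.} Let $n:=N-K+1$, and let $P$ be the projection on $\ker Y'^T$. We have $b\le\lambda/\epsilon\le\rho^4L^4$, so $a=(1+o_M(1))\epsilon$. By (T3), w.h.p.
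\[
0\le Q_1-P/a\le5b/\epsilon^2=o_M(1)\rho .
\]
The kernel is a uniform subspace of dimension $n$. We may realize it as the row space of a standard Gaussian $n\times N$ matrix $Z$ independent of $(\xi,x)$. The singular values of $Z/\sqrt N$ are within $\sqrt\epsilon+o(1)$ of one. Hence w.h.p.
\begin{equation}\label{eq:Z}
\|v\|_{Q_1}^2=(1+o_M(1))\frac{|Zv|^2}{Nn}+o_M(1)\rho\qquad\text{for all }|v|\le3\sqrt N .
\end{equation}
Let $w':=\xi-\sqrt{1+\rho}\,x$. The variables $\xi_iw_i'=1-\bar\chi^1_i/r$ are i.i.d., centered and of variance $\rho$. By Lemma \ref{lem:diag},
\begin{equation}\label{eq:wprime}
\|w-w'\|_{Q_1}=(\sqrt{1+\rho}-s)\|x\|_{Q_1}=o_M(1)\sqrt\rho .
\end{equation}

\textbf{Step 2: the target trajectory.} Put
\[
h:=\eta/8,\qquad \Delta:=h\rho/4,\qquad T:=\lceil0.6/\Delta\rceil,\qquad m:=(1+h)\sqrt{\epsilon/\rho}.
\]
There will be $T$ stages of about $\Delta N$ flips each. For a standard Gaussian $g$, choose $z\in\mathbb R$ with $\E[g\mid g>z]=m$, and let $p:=\Pb(g>z)$. We have $z<m$ and $m^2\le(1+h)^2(2-\eta)L\le(2-\eta/2)L$. For large $M$ it follows that
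\begin{equation}\label{eq:p}
p\ge\rho^{1-\eta/5}.
\end{equation}
This is where the constant $2$ enters.

In $\mathbb R^{T+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_T$, define
\begin{equation}\label{eq:target}
\mathbf y_0:=\sqrt\rho\,\mathbf e_0,\qquad \mathbf u_k:=\frac{\mathbf y_k}{|\mathbf y_k|},\qquad
\mathbf y_{k+1}:=\mathbf y_k-\frac{2\Delta m}{\sqrt\epsilon}\mathbf u_k+2\sqrt\Delta\,\mathbf e_{k+1}.
\end{equation}
The numbers $R_k:=|\mathbf y_k|/\sqrt\rho$ satisfy $R_0=1$ and $R_{k+1}^2=(R_k-h(1+h)/2)^2+h$. By induction,
\begin{equation}\label{eq:R}
h\le R_k^2\le1-h^2/2\qquad(1\le k\le T).
\end{equation}
Moreover $\mathbf u_{k+1}=\theta_k\mathbf u_k+(1-\theta_k^2)^{1/2}\mathbf e_{k+1}$, with $\theta_k\ge0$ and $1-\theta_k^2=h/R_{k+1}^2\ge h$. Thus $0\le\mathbf u_j\cdot\mathbf u_k\le(1-h)^{|j-k|/2}$, and the Gram matrix of the $\mathbf u_k$ has norm at most $\Lambda:=4/h$.

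\textbf{Step 3: the supply of spins is not exhausted.} For a standard Gaussian vector $\mathbf g\in\mathbb R^{T+1}$ let
\[
F_k(\mathbf g):=\frac\Delta p\sum_{j<k}\mathbf 1\{\mathbf g\cdot\mathbf u_j>z\},\qquad \bar F_k:=\min(F_k,1),\qquad 0\le k\le T .
\]
The number $\bar F_k(\mathbf g)$ will be the probability that a site with fields $\mathbf g$ is flipped before stage $k$. By the choice of $z$,
\begin{equation}\label{eq:F}
\E[F_{k+1}-F_k]=\Delta,\qquad \E[\mathbf g\,(F_{k+1}-F_k)]=\Delta m\,\mathbf u_k .
\end{equation}
Let $A:=p/(\Lambda\Delta)=p/\rho$, which is at least $\rho^{-\eta/5}$ by \eqref{eq:p}. Since $T\Delta\le0.61$, (T4) gives
\[
\E e^{AF_T/2}\le\big(1+p(\sqrt e-1)\big)^{T/\Lambda}\le e^{AT\Delta(\sqrt e-1)}\le e^{0.4A}.
\]
For large $M$ we conclude that the truncation at one is negligible:
\begin{equation}\label{eq:cap}
\E(F_T-1)_+^2\le\E e^{A(F_T-1)/2}\le e^{-A/10}\le\rho^6 .
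\end{equation}

\textbf{Step 4: the sets to be flipped.} Put $\hat w:=w'/|w'|$ and represent
\[
Z=\tilde Z+(\zeta-\tilde Z\hat w)\hat w^T,
\]
where the matrix $\tilde Z$ and the vector $\zeta\in\mathbb R^n$ are standard Gaussian, independent of each other and of $(\xi,x)$. Let $Z_i$ be $\xi_i$ times column $i$ of $\tilde Z$. The $Z_i$ are independent standard Gaussian vectors, independent of $(\xi,x,\zeta)$. Take independent uniform variables $U_i\in(0,1)$, and put $f_0:=\zeta/|\zeta|$.

At stage $k=0,\dots,T-1$ we have orthonormal vectors $f_0,\dots,f_k\in\mathbb R^n$ and sets $S_0,\dots,S_{k-1}$. For a site outside these sets put $g_{ik}:=Z_i\cdot f_k$. For the other sites let $g_{ik}$ be a fresh standard Gaussian. With $\mathbf g_i=(g_{ij})_j$, define
\[
S_k:=\{i:\ F_k(\mathbf g_i)<U_i\le F_{k+1}(\mathbf g_i)\}.
\]
This uses only $g_{i0},\dots,g_{ik}$, and $S_k$ is disjoint from the previous sets. Let $\pi_k$ be the component of $-\sum_{i\in S_k}Z_i$ orthogonal to $f_0,\dots,f_k$, and put $f_{k+1}:=\pi_k/|\pi_k|$.

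Condition on $\zeta$, on the $U_i$, on the $g_{ij}$ with $j\le k$, and on the vectors $Z_i$ with $i\in S_0\cup\dots\cup S_{k-1}$. By induction on $k$, the components of the remaining $Z_i$ orthogonal to $f_0,\dots,f_k$ are independent standard Gaussian vectors of that subspace. Indeed, $S_k$ is determined by the conditioning, and $f_{k+1}$ depends in addition only on the vectors indexed by $S_k$. It follows that the $g_{ij}$ are i.i.d.\ standard Gaussian variables independent of the $U_i$, and that $|\pi_k|^2/|S_k|$ is chi-squared with $n-k-1$ degrees of freedom.

Since $T$ does not depend on $N$, the law of large numbers gives
\[
|S_k|/N\to\Delta_k:=\E[\bar F_{k+1}-\bar F_k]\le\Delta,\qquad \sum_{k<T}(\Delta-\Delta_k)=\E(F_T-1)_+\le\rho^3 .
\]
In particular, w.h.p.\ the sets are nonempty and together contain more than $N/2$ sites.

The sets are independent of $(\xi,x)$, so $\hat w\cdot\xi_{S_k}$ is bounded in probability. Hence $Z\xi_{S_k}$ and $\sum_{i\in S_k}Z_i$ differ by a vector of length $o(N)$. Identify $f_j$ with $\mathbf e_j$. Up to errors of length $o(1)$,
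\begin{equation}\label{eq:limit}
\frac{Zw'}{\sqrt{Nn}}=\mathbf y_0,\qquad
\frac{Z\xi_{S_k}}{\sqrt{Nn}}=\frac1{\sqrt\epsilon}\E[\mathbf g\,(\bar F_{k+1}-\bar F_k)]-\sqrt{\Delta_k}\,\mathbf e_{k+1}.
\end{equation}
Compare this with \eqref{eq:target} and \eqref{eq:F}. The limit of $Z(w'-2\sum_{j<k}\xi_{S_j})/\sqrt{Nn}$ differs from $\mathbf y_k$ by at most
\[
\frac2{\sqrt\epsilon}\big|\E[\mathbf g\,(F_k-1)_+]\big|+2\Big(\sum_j(\sqrt\Delta-\sqrt{\Delta_j})^2\Big)^{1/2}
\le\frac{2\rho^3}{\sqrt\epsilon}+2\rho^{3/2}=o_M(1)\sqrt\rho ,
\]
where we used Bessel's inequality and \eqref{eq:cap}.

\textbf{Step 5: the path.} Let $\sigma^k:=\xi-2\sum_{j<k}\xi_{S_j}$. By Step 4, \eqref{eq:Z}, \eqref{eq:wprime} and \eqref{eq:R}, w.h.p.
\[
\cE(\sigma^k)\le\big(1-h^2/2+o_M(1)\big)\rho\qquad(1\le k\le T).
\]
Also $\cE(\sigma^0)=\E w^2+o(1)$, with $\E w^2=(1+o_M(1))\rho$. The expectation in \eqref{eq:limit} is orthogonal to $\mathbf e_{k+1}$, so \eqref{eq:Z} gives $\|\xi_{S_k}\|_{Q_1}^2\ge|S_k|/N-o_M(1)\rho$.

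Flip $S_k$ in the order given by Lemma \ref{lem:order}. At time $q$ the value of $\cE$ is
\[
(1-q)\cE(\sigma^k)+q\,\cE(\sigma^{k+1})+4q(1-q)\Big(\frac{|S_k|}N-\|\xi_{S_k}\|_{Q_1}^2\Big)+o(1).
\]
This is at most $(1-q)\cE(\sigma^k)+q(1-h^2/2+o_M(1))\rho+o(1)\le\E w^2+o(1)$. Since $\sigma^T\cdot\xi\le0$, statement $(*)$ holds in the Gaussian case.\qed

\section{From Gaussian to binary background patterns}\label{app:univ}

We now prove $(*)$ for the actual dataset by Lindeberg's replacement method, as used in \cite{Cha,KM}. Here $M,\alpha,t,\tau$ are fixed, and constants may depend on everything except $N$.

\textbf{Step 1: a finite optimization problem.} Call a \emph{chain} a sequence $\xi=\sigma^0,\sigma^1,\dots,\sigma^J$ with consecutive Hamming distances at most $\lceil N/J\rceil$ and with $\sigma^J\cdot\xi\le0$. Flipping at most $\lceil N/J\rceil$ spins changes $\sqrt{\cE}$ by at most $3/\sqrt{aJ}$. It is therefore enough to show that, for all fixed $J$ and $\tau$, w.h.p.\ some chain has $\max_{j\ge1}\cE(\sigma^j)\le\E w^2+\tau$.

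The entries of $\sigma^j-sx$ are bounded by $1+1/r$. Put $B:=t(1+1/r)^2$. For a small $\vartheta>0$, let $\Omega$ be the set of chains equipped with vectors $c^1,\dots,c^J\in(\vartheta\mathbb Z)^{K-1}$ such that $|c^j|^2\le BN$ and $\max_\mu|c^j_\mu|\le\log N$. Then $|\Omega|\le e^{CN}$. On $\Omega$ define
\[
d^j:=\sigma^j-sx-Y'c^j,\qquad E_j:=\frac bN\big(t|d^j|^2+|c^j|^2\big),\qquad \Psi:=N\sum_{j=1}^J\big[\psi(E_j)+\iota E_j\big].
\]
Here $\iota>0$, and $\psi$ is smooth and nondecreasing, equal to $0$ below $\E w^2+\tau/2$ and to $1$ above $\E w^2+\tau$. By \eqref{eq:norm}, $E_j\ge\cE(\sigma^j)$. So the required chain exists whenever $\min_\Omega\Psi<N$.

\textbf{Step 2: the Gaussian value.} For Gaussian $Y'$, Appendix \ref{app:gauss} shows that w.h.p.\ some chain has $\max_j\cE(\sigma^j)\le\E w^2+\tau/4$. Select it as a function of $(\xi,x,Y'Y'^T)$. The optimal coefficients $c^j=Y'^T(\lambda+Y'Y'^T)^{-1}(\sigma^j-sx)$ satisfy $|c^j|^2\le BN$.

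Replacing $Y'$ by $Y'O$, with $O$ orthogonal, preserves the law of $Y'$ and the chain, and it rotates $c^j$. Hence $c^j$ has a uniform direction, and w.h.p.\ its entries are at most $\log N$ in absolute value. Rounding them towards zero to $\vartheta\mathbb Z$ changes $E_j$ by $O(\vartheta)$, because $\|Y'\|\le3$ w.h.p. Fix $\vartheta$ so that this change is below $\tau/4$. The choice $c^j=0$ shows that $\min\Psi\le CN$ always. Therefore
\begin{equation}\label{eq:minPsi}
\frac1N\E\min_\Omega\Psi\le\iota J(\E w^2+\tau)+o(1).
\end{equation}

\textbf{Step 3: replacement.} For fixed $\beta>0$ let $\Phi:=-(\beta N)^{-1}\log\sum_\Omega e^{-\beta\Psi}$, with Gibbs average $\omega$. It differs from $\min\Psi/N$ by at most $\log|\Omega|/(\beta N)$. Let $\partial$ denote the derivative with respect to the entry $(i,\mu)$ of $\sqrt NY'$, and put $D_i:=\sum_j(d_i^j)^2$. We have
\[
\partial E_j=-\frac{2bt\,d_i^jc^j_\mu}{N^{3/2}},\qquad \partial^2E_j=\frac{2bt\,(c^j_\mu)^2}{N^2},\qquad \partial^3E_j=0 .
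\]
It follows that $|\partial^k\Psi|\le C[(1+\sqrt{D_i})N^{-1/2}\log N]^k$ for $k=1,2,3$, and so
\begin{equation}\label{eq:third}
|\partial^3\Phi|\le CN^{-5/2}(\log N)^3\,\omega(1+D_i^2).
\end{equation}

Let $\Psi_i$ be $\Psi$ with the terms $(d_i^j)^2$ removed from the $E_j$, and let $\omega_i$ be its Gibbs average. It does not depend on row $i$ of $Y'$. As $\iota\le\psi'+\iota\le C$, there are constants $k_1,k_2>0$ with $k_1D_i\le\beta(\Psi-\Psi_i)\le k_2D_i$. By Jensen's inequality,
\[
\omega(e^{k_1D_i})\le\frac1{\omega_i(e^{-k_2D_i})}\le e^{k_2\omega_i(D_i)} .
\]
Under $\omega$, the variable $D_i$ thus has an exponential tail beyond $(k_2/k_1)\omega_i(D_i)$, and $\omega(D_i^2)\le C(1+\omega_i(D_i^2))$.

Suppose that the entry $(i,\mu)$ is frozen at a value $y$, and that each of the other entries has either the Gaussian or the original law. Averaging first over row $i$, and using $|c^j|^2\le BN$ and Lemma \ref{lem:mgf}, we get $\E\,\omega_i(D_i^2)\le C(1+y^4)$.

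The two laws have the same first two moments and finite seventh moments. By Taylor's formula and \eqref{eq:third}, replacing one entry changes $\E\Phi$ by $O(N^{-5/2}\log^3N)$. There are $O(N^2)$ entries, so the total change is $o(1)$. Letting $N\to\infty$ and then $\beta\to\infty$, we obtain \eqref{eq:minPsi} for the original dataset.

By Markov's inequality, the probability that the required chain does not exist is at most $\iota J(\E w^2+\tau)+o(1)$. This event does not depend on $\iota$, which is arbitrary. This proves $(*)$ and Proposition \ref{prop:path}.\qed

\end{document}
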